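# Remote Estimation of Time-Invariant Gauss–Markov Sources with Expensive Packets: When Detected Losses Are Asymptotically Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tradeoff between packet rate and mean square error for a partially observed, time-invariant Gauss–Markov source of any dimension. Both packets and acknowledgements can be erased, and the receiver can tell a lost packet from silence. Soleymani, Assaad and Baras state that a symmetric threshold scheduler with a linear switching decoder is globally optimal. We show that this is false. If both links lose packets, the state matrix is invertible, the output matrix has full column rank and the usual stability condition holds, then that decoder is suboptimal at every positive packet price and every horizon of at least two.

We then determine how the optimal long-run loss behaves as the price grows, for detectable sources with a steady-state local filter. For spectral radius below one, the benefit of communication has the same exponent as on a lossless channel. For spectral radius one, the loss is asymptotic to the lossless optimum. The linear decoder attains neither limit. For spectral radius above one, losses are not free, and we find the leading term with its constant. This needs an explicit stabilisability condition when there is feedback, and excludes a borderline case when there is none.

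## I. Introduction

In many cyber-physical systems, a sensor must keep a distant monitor informed about a dynamical process while transmitting as rarely as possible. Its packets may be lost, and so may the acknowledgements that report their fate. A receiver that detects a lost packet nevertheless learns that a transmission was attempted. This article determines how much that information is worth when packets are expensive, and hence how much the unreliability of the two links costs.

### A. Related Work

For scalar sources, symmetric thresholds with a linear decoder are globally optimal over a lossless channel [2]. They remain so over a lossy channel with perfect feedback if losses look like silence [3]. Optimality of this structure is asserted for delayed and lossy channels in [4]. It is asserted for vector sources with detected losses and unreliable feedback in [1, Theorem 1], which is our starting point.

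Ward and Martins [5], building on work of Vasconcelos and Martins (see [6]), observed that detected losses can make asymmetric thresholds optimal for a white scalar source with perfect feedback. Imperfect acknowledgements are treated in [7] for variance-based decisions and in [8] for the sensor's belief. The finite-state analysis in [9] assumes that the sensor sees the receiver's actions.

The use of transmission times to carry information is also known [10], [11]. Pearson, Hespanha and Liberzon [10] found an entropy condition for stabilisation over a noiseless channel with one free symbol. Our condition without feedback extends the form of theirs to packets that also deliver a real vector with some probability. Guo and Kostina [12] showed that one bit per sample suffices for a Wiener process.

Among our tools, the adaptive quantiser follows Nair and Evans [13]. One converse uses the idea, due to Heegard and Berger [14], that one code must serve decoders with different side information.

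### B. Contributions and Outline

Theorem 1 shows that [1, Theorem 1] fails on a large class of instances, including both numerical examples of [1]. The mechanism differs from that of [5], because it needs lost acknowledgements and does not need loss detection.

Theorem 2 replaces the optimality claim by asymptotic limits over all admissible policies, for time-invariant sources and large packet prices. It also identifies a regime in which the profile of [1] is asymptotically optimal.

Section II states the problem and Section III the results. Sections IV and V discuss their meaning and computation. Sections VI and VII give special cases and numerical values, and Section VIII concludes. The theorems are proved in the Appendix.

### C. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $h(r)=-r\ln r-(1-r)\ln(1-r)$. The relation $f\sim g$ means $f/g\to1$. The relations $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constant factors. The letter $c$ denotes positive constants that may change from line to line, and $\inf\emptyset=\infty$.

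Besides Doob's inequality and Wald's identity, we use two classical facts.

- **Lévy's inequality.** The partial sums $S_i$ of independent symmetric vectors satisfy $\mathsf P(\max_{i\le k}|S_i|>y)\le2\mathsf P(|S_k|>y)$.
- **Prékopa's theorem [16].** Marginals of log-concave functions are log-concave.

## II. Problem Statement

We use the model of [1] with constant coefficients.

### A. Source Model

The state $x_k\in\mathbb R^n$ and the output obey
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k .$$
The variables $x_0,w_k,v_k$ are independent and Gaussian, with covariances $M_0,W,V\succ0$. We take all means to be zero, since a known mean can be subtracted. Let $a_1,\dots,a_n$ be the eigenvalues of $A$, and let $a=\max_i|a_i|$.

The encoder's Kalman estimate $z_k=\mathsf E[x_k\mid y_{0:k}]$ satisfies
$$z_k=Az_{k-1}+\xi_k,\qquad z_{-1}=0,$$
where $\xi_k\sim\mathcal N(0,\Sigma_k)$ is a linear function of the $k$th innovation. The following assumption is used for the long-run results only.

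**Assumption 1.** The pair $(A,C)$ is detectable, and $M_0$ is the steady-state prediction covariance. Thus $\Sigma_k=\Sigma$ is constant.

Under Assumption 1, put
$$e_{j,t}=z_{j+t}-A^tz_j\sim\mathcal N(0,P_t),\qquad P_t=\sum_{s<t}A^s\Sigma(A^s)^\top,\qquad e_t=e_{-1,t}.$$

### B. Channel Model

In slot $k$ the encoder either attempts to send $z_k$ ($u_k=1$) or stays silent ($u_k=0$). The binary variables $\gamma_k,\theta_k$ are defined for all slots. They are independent of each other and of the source, with
$$\mathsf P(\gamma_k=0)=\lambda\in(0,1),\qquad \mathsf P(\theta_k=0)=\rho\in[0,1].$$
At time $k+1$ the decoder learns $u_k$ and $\sigma_k=u_k\gamma_k$. If $\sigma_k=1$, the packet is *delivered* and the decoder learns $z_k$. The encoder learns $\gamma_k$ at time $k+1$ if $u_k\theta_k=1$.

We call an attempt *confirmed* if $\gamma_k\theta_k=1$. Put $\lambda^c=1-\lambda$ and $p=(1-\lambda)(1-\rho)$.

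### C. A Team Decision-Making Problem

A profile consists of a scheduler, which chooses $u_k$, and a decoder, which chooses $\hat x_k$. Each is a measurable function of its owner's observations and a private random seed. Let $\mathcal I^e_k$ be the encoder's information, including its seed. Let $\mathcal F_k$ be generated by the seeds and $(y,\gamma,\theta)_{0:k}$.

Put $\tilde e_k=z_k-\hat x_k$ and $D_k=\mathsf E|\tilde e_k|^2$. For a packet price $\alpha>0$, the loss is
$$\Phi_N=\sum_{k=0}^N(\alpha\,\mathsf Eu_k+D_k).$$
This is the loss of [1] minus the error of the local Kalman filter, which no profile affects. The *linear decoder* of [1] is
$$\hat x_{k+1}=A\hat x_k+\sigma_kA\tilde e_k,\qquad \hat x_0=0. \tag{1}$$

**Definition 1.** The optimal long-run loss is $J(\alpha)=\liminf_N(N+1)^{-1}\inf\Phi_N$, with the infimum over all profiles. We write $J^{\rm lin}$ for the same quantity with the decoder fixed to (1). We write $J^0$ for the optimum over all profiles on a lossless channel.

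In particular, the profile of [1] has long-run loss at least $J^{\rm lin}$.

## III. Main Results

**Theorem 1.** *Suppose that $A$ is invertible, $C$ has full column rank, $\rho>0$ and $\lambda a^2<1$. For every $N\ge2$ and $\alpha>0$, no profile with the linear decoder minimises $\Phi_N$. If the scheduler is optimal for the linear decoder, then the decoder alone can be strictly improved, without distinguishing losses from silence.*

The second theorem needs some notation. For $a<1$, let $P=\lim_tP_t$ and $G=\sum_{t\ge1}(A^t)^\top A^t$, and let $\mu$ be the largest eigenvalue of $PG$. Never transmitting has long-run loss $\operatorname{tr}P$. For $a>1$, let
$$H(r)=\sum_{i:\ |a_i|^2\lambda^r>1}\ln|a_i|,\qquad r_{\rm lin}=\frac{2\ln a}{\ln(1/\lambda)},$$
$$r_-=\inf\{r\in[0,1]:H(r)\le h(r)\},\qquad r_+=\inf\{r\in[0,1]:H(r)<h(r)\}.$$

**Theorem 2.** *Under Assumption 1, the following hold as $\alpha\to\infty$.*

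*(i) If $a<1$ and $\mu>0$, then for every $\rho$,*
$$\ln(\operatorname{tr}P-J)=-\frac{\alpha}{2\mu}+O(\ln\alpha),\qquad \ln(\operatorname{tr}P-J^{\rm lin})=-\frac{\alpha}{2\mu(1-\lambda)}+O(\ln\alpha).$$
*The first formula also holds for $J^0$.*

*(ii) If $a=1$, and $m$ is the size of the largest Jordan block on the unit circle, then for every $\rho$,*
$$J\sim J^0\asymp\alpha^{1-1/(2m)},\qquad \liminf J^{\rm lin}/J>1 .$$

*(iii) If $a>1$, $\rho<1$ and $r_+<\infty$, then*
$$J\sim\frac{2\ln a}{(1-\lambda)(1-\rho)}\cdot\frac{\alpha}{\ln\alpha}.$$
*The lower bound does not need $r_+<\infty$. If $\lambda a^2<1$, then $J^{\rm lin}\sim J$.*

*(iv) If $a>1$ and $\rho=1$, then*
$$r_-\le\liminf J/\alpha\le\limsup J/\alpha\le r_+ .$$
*If $\lambda a^2<1$, then $J^{\rm lin}\sim r_{\rm lin}\alpha$.*

*In (i) and (ii), the stated behaviour of $J$ is achieved without using payloads or acknowledgements. If $\lambda a^2\ge1$, then $J^{\rm lin}=\infty$ for every $\rho$ and $\alpha$.*

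*Outline of the proofs.* For Theorem 1, we find a statistic known to the decoder that is correlated with its error. For Theorem 2, we argue as follows.

1. For stable sources, silence is worth at most a constant per packet, and a one-sided trigger attains the resulting bound.
2. For $a=1$, a near-optimal lossless profile can be imitated by small shifts of its transmission times.
3. For $a>1$ with feedback, almost every window of logarithmic length must contain a confirmed attempt.
4. Without feedback, one pattern of attempts must serve decoders whose last deliveries occurred at many different times.

The details are in the Appendix.

**Remark 1.** The condition $r_+<\infty$ holds if $\lambda a^2<1$, since $H$ then vanishes on $(r_{\rm lin},1)$. It also holds for every $\lambda$ if $\prod_{|a_i|>1}|a_i|<2$, as $r=1/2$ shows.

**Remark 2.** The function $H$ is a non-increasing, right-continuous step function, and $h$ increases on $[0,1/2]$. Hence $r_->0$, and $r_-=r_+$ unless $r_-\ge1/2$ and $H(r_-)=h(r_-)$. In that borderline case, $r_-$ is either $1/2$ or a jump point of $H$.

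## IV. Discussion

Two steps of the proof in [1] do not hold. First, [1, Lemma 5] drops the conditioning on previously delivered data while retaining the conditioning on later decisions. After a lost acknowledgement, the scheduler hedges against a loss that may not have occurred. Its next silence region is then off-centre for a decoder that did receive the packet. Theorem 1 exploits this.

Second, Step 2.3 of that proof treats the decoder's offset as independent of the innovations. The offset depends on the pattern of failed attempts, which is a noiseless signal. Theorem 2 quantifies the value of that signal, even when $\rho=0$.

For $a>1$, periodic transmission gives $J^0\le(2\ln a+o(1))\alpha/\ln\alpha$. Thus, on the scales of Theorem 2, unreliability is asymptotically free exactly when $a\le1$. The intuition is that a packet sent once in $T$ slots can carry only of order $\ln T$ bits in its timing. This is ample when uncertainty grows polynomially, and negligible when it grows exponentially.

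The threshold $\lambda a^2=1$ is the classical one for estimation over an erasure link [15]. Here it limits the linear decoder but not the optimal one. None of our lower bounds on $J$ uses the form of the payload, so they also hold if a packet may carry all the encoder's data.

## V. Computational Aspects

The profiles for parts (i), (iii) and (iv) need no dynamic programming. In (i), one eigenvector and one threshold define the scheduler. In (iii) with $\lambda a^2<1$, the encoder waits after each confirmation and then repeats a fixed pattern of attempts until the next one. The other unstable cases also use a finite codebook that does not depend on $\alpha$.

The profile in (ii) is built from a near-minimiser of the lossless one-cycle problem in Lemma 4. We do not solve that problem for general vector sources.

## VI. Special Cases

### A. Scalar Random Walks

**Corollary 1.** *Let the state and output be scalar, let $A=1$, and let Assumption 1 hold. For every $\lambda\in(0,1)$ and every $\rho$,*
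$$J\sim\sqrt{2W\alpha/3},\qquad \liminf J^{\rm lin}/J\ge(1-\lambda)^{-1/2}.$$

*Proof.* By Theorem 2(ii) and Lemma 2 of the Appendix, it suffices to show that $J^0\sim\sqrt{2W\alpha/3}$. Here $\Sigma=W$ and $D_{k+1}=W+\mathsf E(z_k-\hat x_{k+1})^2$. For a scalar Gauss–Markov source on a lossless channel, with squared error, constant price and finite horizon, some optimal profile uses the linear decoder [2], [3, Theorem 2]. We may therefore take $d_t=0$ in the proof of Lemma 4.

For bounded stopping times and for exit times of bounded intervals, optional stopping gives
$$\mathsf Ee_\tau^2=W\mathsf E\tau,\qquad \mathsf E\sum_{t=1}^\tau e_t^2=\frac{\mathsf Ee_\tau^4}{6W}+\frac{W\mathsf E\tau}{2}.$$
The ratio in Lemma 4 is thus at least $\alpha/\mathsf E\tau+W\mathsf E\tau/6\ge\sqrt{2W\alpha/3}$. Letting $L\to\infty$ gives the lower bound.

For the upper bound, transmit on leaving $[-b,b]$, where $b^4=6W\alpha$. By Wald's identity, the overshoot has fourth moment at most $3W^2\mathsf E\tau$. Hence $\mathsf E\tau\sim b^2/W$ and $\mathsf Ee_\tau^4\sim b^4$, and the long-run loss is asymptotic to $\sqrt{2W\alpha/3}$. ∎

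### B. Unstable Scalar Sources without Feedback

**Corollary 2.** *Let $n=1$, $1<a<2$ and $\rho=1$, and let Assumption 1 hold. With $h^{-1}$ taking values in $[0,1/2]$,*
$$J\sim\alpha\min\{h^{-1}(\ln a),\,r_{\rm lin}\}.$$
*For fixed $\lambda$, the ratio $\lim_{\alpha\to\infty}J^{\rm lin}/J$ tends to infinity as $a\downarrow1$.*

*Proof.* The function $H$ equals $\ln a$ below $r_{\rm lin}$ and vanishes from there on. Apply Theorem 2(iv) and Remark 2, and use $h^{-1}(x)=o(x)$ as $x\downarrow0$. ∎

## VII. Numerical Analysis

We evaluate the formulas for $\lambda=0.4$, with the local filter in steady state.

The machine-temperature model of [1] has $A=0.9$, $W=3$ and $C=V=1$. Then $P\approx15.0$ and $\mu\approx64.0$. The optimal benefit of communication decays roughly as $e^{-\alpha/128}$, whereas that of the linear decoder decays roughly as $e^{-\alpha/77}$. The spacecraft model of [1] falls under Theorem 2(ii) with $m=1$.

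Now take eigenvalues $1.2$ and $1.02$, without feedback. The linear decoder needs packet rate $r_{\rm lin}\approx0.398$, while $r_-=r_+\approx0.045$. The latter rate is approached by conveying the first mode through timing and the second through payloads.

## VIII. Conclusions

The linear switching decoder is not globally optimal in the model of [1]. For time-invariant sources and expensive packets, the spectral radius decides what unreliability costs. The linear decoder is asymptotically optimal when $1<a<\lambda^{-1/2}$ and some feedback is available.

We have not determined the exact optimum at a finite price. We also leave open the borderline case of Remark 2, and whether $J$ is finite when $\rho<1$ and $r_+=\infty$.

## Appendix: Derivation of Main Results

We first give five lemmas for Theorem 2. Assumption 1 is in force except in the proof of Theorem 1.

**Lemma 1.** *In proving Theorem 2, we may assume that $P_n\succ0$. Then, for $t\ge n$:*

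- *if $a=1$, we have $\|P_t\|\asymp t^{2m-1}$;*
- *if $1<a<\bar a$, we have $a^{2t}\lesssim\|P_t\|\lesssim\bar a^{2t}$.*

*Proof.* The process $z_k$ lies in the $A$-invariant subspace $\operatorname{ran}P_n$. Projecting estimates orthogonally onto it does not increase the error, so we restrict to it. This preserves $\operatorname{tr}P$ and $\mu$.

If $Q$ is the steady-state filtering covariance, then $\Sigma=AQA^\top+W-Q$. Hence $v^*\Sigma v>0$ for every left eigenvector $v$ whose eigenvalue has modulus at least one. The map induced by $A$ on the quotient by $\operatorname{ran}P_n$ is therefore stable. The restriction thus retains all eigenvalues of modulus at least one, with their Jordan blocks.

The estimates follow from $P_{ln}=\sum_{i<l}A^{in}P_n(A^{in})^\top$ and the growth of $\|A^t\|$. ∎

**Lemma 2.** *We have $J(\alpha)\ge J^0(\alpha)$ and $J^{\rm lin}(\alpha)\ge J^0(\alpha/\lambda^c)$.*

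*Proof.* Fix the sequences $\gamma$ and $\theta$. Both ends of a lossless channel can imitate this realisation, and averaging gives the first inequality. With decoder (1), attempts with $\gamma_k=0$ can be omitted from the imitation. The second inequality then follows from $\alpha\mathsf Eu_k=(\alpha/\lambda^c)\mathsf E\sigma_k$. ∎

**Lemma 3.** *Let $Y$ be Gaussian with covariance $S$, independent of a random list $\mathcal C$ of at most $M$ points. For every event $E$,*
$$\mathsf E[\mathbf 1_E\operatorname{dist}(Y,\mathcal C)^2]\ge\|S\|\,\mathsf P(E)^3/(8M^2).$$

*Proof.* Projection onto a leading eigenvector of $S$ gives $\mathsf P(\operatorname{dist}(Y,\mathcal C)\le t)\le Mt\|S\|^{-1/2}$. Take $t=\|S\|^{1/2}\mathsf P(E)/(2M)$. ∎

The next lemma reduces the lossless problem to one cycle. Let
$$g_L=\inf_{\tau,d}\frac{\alpha+\mathsf E\sum_{t=1}^\tau|e_t-d_t|^2}{\mathsf E\tau}.$$
Here the vectors $d_t$ are deterministic, $\tau\in\{1,\dots,L\}$, and the event $\{\tau=t\}$ depends only on the first $t$ innovations.

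**Lemma 4.** *We have $J^0\ge g_L-\alpha/L$.*

*Proof.* Fix the seeds. Mark every attempt, every slot congruent to $-1$ modulo $L$ (including $-1$), and slot $N$. Condition on $y_{0:j}$, where $j<N$ is marked.

The next mark is $j+\tau$, for a stopping time $\tau\le L$ of the new innovations. For $1\le t\le\tau$, the decoder has seen only silence after slot $j$, so $\hat x_{j+t}-A^tz_j$ is deterministic. Thus $\alpha$ plus the expected error of this cycle is at least $g_L$ times its expected length.

The lengths sum to $N+1$, and there are at most $\sum_ku_k+(N+1)/L+1$ cycles. Sum over cycles and let $N\to\infty$. ∎

The last lemma is a pathwise version of the adaptive quantiser of [13].

**Lemma 5.** *Fix a norm $\|\cdot\|$ with closed unit ball $\mathcal B$, and numbers $b,\Gamma\ge1$ and $\delta>0$. Let $q_i=B_iq_{i-1}+\zeta_i$ with $q_0=0$. Assume that $\|B_i\|\le b$, that both ends know $B_i$ at step $i$, and that $M-1$ balls of radius $1/2$ cover $2B_i\mathcal B+2\Gamma\mathcal B$. Then a causal code with one $M$-ary symbol per step produces estimates $\bar q_i$ such that, on every path and for every $I$,*
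$$\sum_{i=1}^I\|q_i-\bar q_i\|^2\le\sum_{i=1}^I\Big(9\delta^2+c_b\,\delta^{-2}\|\zeta_i\|^4\mathbf 1\{\|\zeta_i\|>\Gamma\delta\}\Big).$$
*The constant $c_b$ depends only on $b$.*

*Proof.* Both ends keep a scale $s$, starting from $s=\delta$ and $\bar q_0=0$. Primes denote updated values. Put $d=q_{i-1}-\bar q_{i-1}$, $d^-=B_id+\zeta_i$ and $\Lambda=32b^2$.

If $d^-/s\in2B_i\mathcal B+2\Gamma\mathcal B$, the encoder names a ball containing $d^-/s$. The estimate $\bar q_i$ is $B_i\bar q_{i-1}$ plus $s$ times the centre of that ball, and $s'=\max(s/2,\delta)$. Otherwise the encoder sends an overflow symbol, and $\bar q_i=B_i\bar q_{i-1}$ and $s'=\Lambda s$.

Define
$$o=(\|d\|-s)^+,\qquad \mathcal V=s^2+4\Lambda^2o^4/s^2,\qquad \tilde\zeta=\|\zeta_i\|\mathbf 1\{\|\zeta_i\|>\Gamma\delta\}.$$
Without overflow, $\|d'\|\le s'$, so $\mathcal V'\le\mathcal V/4+\delta^2$. With overflow, $y=\max(o,\tilde\zeta)$ satisfies $s\le y$ and $\|d^-\|\le4by$, as the following two cases show.

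- If $\|\zeta_i\|>\Gamma s$, then $s\le\tilde\zeta$ and $\|d^-\|\le b(s+o)+\tilde\zeta$.
- Otherwise overflow forces $\|d\|>2s$ and $\|d^-\|>2\Gamma s\ge2\|\zeta_i\|$. Hence $s<o$ and $\|d^-\|\le2b\|d\|\le4bo$.

After an overflow, therefore, $\mathcal V'\le\Lambda^2s^2+4(4by)^4/s^2\le2\Lambda^2y^4/s^2$. In all cases,
$$\mathcal V'\le\mathcal V/2+\delta^2+2\Lambda^2\tilde\zeta^4/\delta^2 .$$
Sum this inequality, starting from $\mathcal V=\delta^2$, and use $\|d\|^2\le2s^2+2o^2\le3\mathcal V$. ∎

### Proof of Theorem 1

We may assume that the scheduler is optimal for (1), since otherwise the profile is not optimal. The rank condition on $C$ gives $\Sigma_k\succ0$.

Put $\Theta=\mathsf E[|A\tilde e_{N-1}|^2\mid\mathcal I^e_{N-1}]$. In slot $N-1$, the scheduler is almost surely silent if $\lambda^c\Theta<\alpha$ and transmits if $\lambda^c\Theta>\alpha$. This last stage costs $\lambda\Theta+\min(\lambda^c\Theta,\alpha)$ plus a constant.

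*Step 1: initial silence has positive probability.* Suppose that no attempt precedes slot $k$, and that $|z_k|\le\eta\le1$. An attempt in slot $k$ can be cancelled, with the scheduler continuing on simulated feedback. This saves $\alpha$ and changes each later error vector by $O(\eta)$. Those vectors have bounded conditional first moments, so the expected squared error rises by $O(\eta)$.

For small $\eta$, the scheduler is therefore almost surely silent in this situation. With positive probability, no attempt precedes slot $N-2$. On this event, $\tilde e_{N-2}=z_{N-2}$ is known to the encoder and has an everywhere positive conditional density.

*Step 2: some moderate errors are transmitted.* Let the known error be $e$. An attempt in slot $N-2$ lowers the expected error at time $N-1$ by $\lambda^c|Ae|^2$, and the mean of $\Theta$ by $\lambda^c|A^2e|^2$. It raises the mean of $\min(\lambda^c\Theta,\alpha)$ by at most $\alpha$. An attempt is thus strictly optimal if
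$$\lambda^c(|Ae|^2+\lambda|A^2e|^2)>2\alpha. \tag{2}$$
The least singular value of $A$ is at most $a$. We can therefore choose $e$ with $|A^2e|\le a|Ae|$ and $\lambda\lambda^c|A^2e|^2=\alpha$. Since $\lambda a^2<1$, inequality (2) holds in a neighbourhood of this point, as does
$$0<\lambda\lambda^c|A^2e|^2<\alpha/\lambda^c. \tag{3}$$

*Step 3: a better decoder.* Let $\zeta=A\xi_{N-1}$, with covariance $S\succ0$, and put
$$b=A^2\tilde e_{N-2},\qquad Y=\sigma_{N-2}(1-\sigma_{N-1})S^{-1}b .$$
The decoder can compute $Y$ at time $N$ from deliveries alone. When $Y\ne0$, we have $\tilde e_N=\zeta+\xi_N$. Averaging over $\gamma_{N-1}$ turns $1-\sigma_{N-1}$ into $\lambda+\lambda^c(1-u_{N-1})$. Since $\zeta$ is centred and independent of $\mathcal F_{N-2}$,
$$\mathsf E[Y^\top\tilde e_N]=\lambda^c\,\mathsf E[\sigma_{N-2}(1-u_{N-1})\,b^\top S^{-1}\zeta].$$

If the attempt in slot $N-2$ is confirmed, then $\Theta=|\zeta|^2$, and the contribution vanishes by symmetry. If its acknowledgement is lost, then up to a null set $u_{N-1}=0$ exactly when $|\zeta+\lambda\bar b|^2<s$, where
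$$\bar b=\mathsf E[b\mid\mathcal I^e_{N-2}],\qquad s=\alpha/\lambda^c-\lambda\mathsf E[|b|^2\mid\mathcal I^e_{N-2}]+\lambda^2|\bar b|^2 .$$
Consequently,
$$\mathsf E[Y^\top\tilde e_N]=(\lambda^c)^2\rho\,\mathsf E[u_{N-2}\psi(\bar b,s)],\qquad \psi(\bar b,s)=\mathsf E_\zeta\big[\bar b^\top S^{-1}\zeta\,\mathbf 1\{|\zeta+\lambda\bar b|^2<s\}\big].$$

We have $\psi=0$ if $\bar b=0$ or $s\le0$. Otherwise let $f(t)=\mathsf P_\zeta(|\zeta+t\lambda\bar b|^2<s)$. Differentiating the Gaussian density gives $f'(1)=\lambda\psi$.

The function $f$ is positive, even, real-analytic and vanishes at infinity. It is log-concave by Prékopa's theorem, so $f'(1)\le0$. Equality would make $f$ constant on $[0,1]$, and hence everywhere. Thus $\psi<0$.

By Steps 1 and 2, and in particular (3), the event $\{u_{N-2}=1,\ \bar b\ne0,\ s>0\}$ has positive probability. Hence $\mathsf E[Y^\top\tilde e_N]<0$. Replacing $\hat x_N$ by $\hat x_N-tY$ lowers the loss for small $t>0$. ∎

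### Proof of Theorem 2(i)

Under decoder (1), $\tilde e_{k+1}=(1-\sigma_k)A\tilde e_k+\xi_{k+1}$, and $\tilde e_k$ is bounded in $L^2$. Telescoping $\mathsf E[\tilde e_k^\top(I+G)\tilde e_k]$ gives
$$\sum_{k=0}^ND_k=(N+1)\operatorname{tr}P-\sum_{k=0}^N\mathsf E[\sigma_k\tilde e_k^\top G\tilde e_k]+O(1). \tag{4}$$

*Step 1: converse.* Take any profile of finite loss on the lossless channel. Write its error as $\varepsilon_k-b_k$, where $\varepsilon_k$ is the error that (1) would make with the same scheduler. If $E_{k,s}$ is the event $u_{k-s}=\dots=u_{k-1}=0$, then
$$\varepsilon_k=\sum_{s=0}^k\mathbf 1_{E_{k,s}}A^s\xi_{k-s}.$$
On $E_{k,s}$, the vector $b_k$ coincides with an $\mathcal F_{k-s-1}$-measurable vector $b'$. Put $\omega=\mathsf P(E_{k,s}\mid\mathcal F_{k-s-1})$. Since $\xi_{k-s}$ is conditionally centred, two applications of Cauchy–Schwarz give
$$|\mathsf E[\mathbf 1_{E_{k,s}}b_k^\top A^s\xi_{k-s}]|\le c\|A^s\|\,\mathsf E\big[|b'|\sqrt{\omega(1-\omega)}\big]\le c\|A^s\|\sqrt{\mathsf E|b_k|^2\,\mathsf P(E_{k,s}^c)} .$$
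Sum over $s$, complete the square in $(\mathsf E|b_k|^2)^{1/2}$, and use $\sum_s\|A^s\|<\infty$. This yields
$$D_k\ge\mathsf E|\varepsilon_k|^2-c\sum_s\|A^s\|\,\mathsf P(E_{k,s}^c).$$
Moreover, $\sum_k\mathsf P(E^c_{k,s})\le s\sum_k\mathsf Eu_k$. Hence $\sum_kD_k\ge\sum_k\mathsf E|\varepsilon_k|^2-c_0\sum_k\mathsf Eu_k$, where $c_0$ depends only on the source.

The vector $\varepsilon_k$ is a partial sum of $z_k=\sum_sA^s\xi_{k-s}$. Lévy's inequality therefore gives $\mathsf P(\varepsilon_k^\top G\varepsilon_k>y)\le2\mathsf P(\mu\chi_n^2>y)$. Applying (4) to $\varepsilon_k$, we obtain
$$\operatorname{tr}P-J^0(\alpha)\le2\,\mathsf E(\mu\chi^2_n-\alpha+c_0)^+=e^{-\alpha/(2\mu)+O(\ln\alpha)} .$$
Lemma 2 gives the required bounds for $J$ and $J^{\rm lin}$.

*Step 2: achievability.* Let $T=\lceil\alpha\rceil$ and $G_T=\sum_{t=1}^T(A^t)^\top A^t$. Let $\mu_T$ be the largest eigenvalue of $P_T^{1/2}G_TP_T^{1/2}$, with unit eigenvector $v$. The difference $\mu-\mu_T$ is exponentially small in $T$.

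Allow attempts only in slots $j=iT-1$, $i\ge1$, and put
$$e=e_{j-T,T},\qquad Y=v^\top P_T^{-1/2}e\sim\mathcal N(0,1),\qquad y=\sqrt{(\alpha+1)/\mu_T}.$$
Set $u_j=\mathbf 1\{Y>y\}$, and $\hat x_{j+t}=u_j\,yA^tP_T^{1/2}v$ for $1\le t\le T$. We have $\mathsf E[z_j\mid Y]=YP_T^{1/2}v$. Compared with the zero estimate, the error over these $T$ times therefore falls by
$$\mu_T\mathsf E[u_j(2yY-y^2)]\ge(\alpha+1)\mathsf P(Y>y).$$
Thus $\operatorname{tr}P-J\ge\mathsf P(Y>y)/T=e^{-\alpha/(2\mu)+O(\ln\alpha)}$. By Lemma 2, the same holds for $J^0$.

For decoder (1), take instead $u_j=\mathbf 1\{\lambda^ce^\top Ge>\alpha\}$. The error $\tilde e_j$ is $e$ plus an independent vector, and the cross term in (4) vanishes by symmetry. Hence
$$\operatorname{tr}P-J^{\rm lin}\ge\mathsf E(\lambda^c\mu_T\chi_1^2-\alpha)^+/T=e^{-\alpha/(2\mu\lambda^c)+O(\ln\alpha)}.\qquad∎$$

### Proof of Theorem 2(ii)

The stable spectral component of $z_k$ is bounded in $L^2$. By Minkowski's inequality, removing it from the quantity to be estimated changes $\sqrt J$ and $\sqrt{J^0}$ by $O(1)$. This is negligible by Step 1. In Steps 1–4, we may therefore assume that all eigenvalues have modulus one.

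Put $T=\lceil\alpha^{1/(2m)}\rceil$ and $L=KT$, where $K\ge1$ is a fixed integer.

*Step 1: the order of the loss.* Transmission every $T$ slots shows that $J^0$ and $g_L$ are $O(T^{2m-1})$, uniformly in $K$.

Conversely, a packet rate of at least $1/(4T)$ costs at least $\alpha/(4T)$. At a smaller rate and for large $N$, the probability of silence in slots $k-T,\dots,k-1$ has average at least $1/2$ over $k$. On that event, $\hat x_k$ coincides with an $\mathcal F_{k-T-1}$-measurable vector. Lemma 3, with $Y=e_{k-T-1,T+1}$ and $M=1$, and Jensen's inequality give an average error of at least $c\|P_T\|$. Together with Lemma 4, this shows that
$$J^0\asymp T^{2m-1},\qquad g_L\le(1+c/K)J^0. \tag{5}$$

*Step 2: a rescaled norm.* Use the multiplicative Jordan decomposition $A=U(I+Z)$. Here $U$ and $Z$ commute, $Z^m=0$, and $\sup_{t\in\mathbb Z}\|U^t\|<\infty$. Define the Euclidean norm
$$\|x\|_T^2=T^{1-2m}\sum_{i<m}T^{2i}|Z^ix|^2 .$$
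Then $\|Zx\|_T\le\|x\|_T/T$. For $T\ge2$ and $t\in\mathbb Z$,
$$|x|\le T^{m-1/2}\|x\|_T,\qquad \|x\|_T\le cT^{-1/2}|x|,\qquad \|A^t\|_T\le ce^{2|t|/T}. \tag{6}$$
The process $A^{-t}e_t$ is a Gaussian martingale. Doob's inequality and (6) give
$$\mathsf E\max_{t\le2L}\|e_t\|_T^6\le c_K, \tag{7}$$
where constants $c_K$ may depend on $K$ but not on $T$.

Choose $(\tau,d)$ whose ratio is at most $g_L+1$. Then $\mathsf E\tau\ge\alpha/(g_L+1)\ge cT$. We may take $d_t=\mathsf E[e_t\mid\tau\ge t]$, with $d_t=0$ if this event is null. A conditional mean minimises squared error in every Euclidean norm, so
$$\mathsf E\sum_{t\le\tau}\|e_t-d_t\|_T^2\le\sum_{t\le L}\mathsf E\|e_t\|_T^2\le c_K\mathsf E\tau. \tag{8}$$

*Step 3: a profile that uses only timing.* Fix $\eta>0$, and parameters $\delta,\Gamma$ to be chosen in Step 4. By (6), there is $b\ge1$, depending on $K$ but not on $T$, with $\|A^t\|_T\le b$ for $0\le t\le3L$. The alphabet size $M$ of Lemma 5 for the norm $\|\cdot\|_T$ can thus be chosen independently of $T$.

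The powers of $U$ form a relatively compact group, so they return arbitrarily close to the identity. Choose an integer $F\ge M$ with $\|U^{2F}\|\le1+\eta$. Take $\alpha$ so large that $F\le L$.

Set $t_0=-1$. Let $\tau_i$ be $\tau$ evaluated on the innovations after $t_{i-1}$, and put
$$\tau_i'=F\lceil\tau_i/F\rceil\le2L,\qquad t_i=t_{i-1}+\tau_i' .$$
These cycles are independent and identically distributed. Apply Lemma 5 to $q_i=z_{t_i}$, with $B_i=A^{\tau_i'}$ and $\zeta_i=e_{t_{i-1},\tau_i'}$.

To send the $i$th symbol $s\in\{0,\dots,M-1\}$, the encoder makes one attempt, in slot $t_i+s$. Every $t_i$ is congruent to $-1$ modulo $F$. By time $t_i+F$, the decoder therefore knows both $t_i$ and $s$, whether or not the packet is lost.

For $k=t_i+F+t$ with $0\le t<\tau'_{i+1}$, the decoder outputs
$$\hat x_k=A^{t+F}\bar q_i+A^{2F}d_{t-F}.$$
Here $d_s=0$ and $e_{j,s}=0$ for $s\le0$, and $\hat x_k=0$ for $k<F-1$. The rule is causal, because $i$ is the largest index with $t_i+F\le k$. Its error is
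$$\tilde e_k=A^{t+F}(q_i-\bar q_i)+A^{2F}(e_{t_i,t-F}-d_{t-F})+n_k, \tag{9}$$
where $|n_k|\le\sum_{s<2F}\|A^s\||\xi_{k-s}|$, with $\xi_l=0$ for $l<0$.

*Step 4: the loss of this profile.* By Wald's identity, the expected number of cycles per slot is asymptotically at most $1/\mathsf E\tau$. The same bound holds for the packet rate.

For the first term of (9), use (6), Lemma 5, Wald's identity and (7). Its long-run mean square is at most
$$\frac{2L}{\mathsf E\tau}\,b^2T^{2m-1}\big(9\delta^2+c_K\Gamma^{-2}\delta^{-4}\big).$$
Choose $\delta$, and then $\Gamma$, independently of $T$ and $F$, so that this is at most $\eta^2T^{2m-1}$.

For the second term, note that $t-F<\tau_{i+1}$ and
$$|A^{2F}x|\le(1+\eta)|x|+c_FT^{m-3/2}\|x\|_T .$$
The contribution of the last summand is controlled by (8). The third term of (9) is bounded in $L^2$, uniformly in $T$. Minkowski's inequality now gives
$$\sqrt J\le(1+\eta)\sqrt{g_L+1}+\eta T^{m-1/2}+O(1+T^{m-3/2}).$$
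Use (5), and let first $\alpha\to\infty$, then $\eta\to0$, and then $K\to\infty$. We obtain $\limsup J/J^0\le1$. Lemma 2 gives $J\sim J^0$.

*Step 5: the linear decoder.* Return to the original source. The function $J^0$ is concave, being a lower limit of infima of affine functions. Since $J^0\asymp\alpha^{1-1/(2m)}$, some $\kappa>1/\lambda^c$ satisfies $J^0(\kappa\alpha)\ge2J^0(\alpha)$ for all large $\alpha$. Lemma 2 and concavity give
$$J^{\rm lin}(\alpha)\ge\Big(1+\frac{1/\lambda^c-1}{\kappa-1}\Big)J^0(\alpha).\qquad∎$$

### Proof of Theorem 2(iii) and (iv)

*Step 1: a profile.* Fix $r\in(0,1)$ with $H(r)<h(r)$. After an arbitrarily small increase, $r$ is rational and no eigenvalue satisfies $|a_i|^2\lambda^r=1$. Let $\Pi$ be the spectral projection onto the eigenvalues counted in $H(r)$.

Choose $L$ with $rL$ an integer, so large that $B=A^L|_{\operatorname{ran}\Pi}$ satisfies $\|B^{-1}\|\le1$ and
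$$\binom L{rL}>17^ne^{LH(r)}=17^n|\det B| .$$
Then $2B\mathcal B+2\mathcal B\subset4B\mathcal B$. Balls of radius $1/4$ around a maximal $1/2$-separated subset of $4B\mathcal B$ have disjoint interiors and lie in $(17/4)B\mathcal B$. Comparing volumes shows that Lemma 5 applies with $\Gamma=1$, using the binary words of length $L$ and weight $rL$ as symbols. If $\Pi=0$, use one fixed word of this weight.

Fix $\bar a>a$ and $T\ge2L$, and regard slot $-1$ as a confirmed delivery. After a confirmation in slot $j$, the encoder is silent for $T$ slots. It then sends blocks of length $L$, starting in slots $k_i=j+T+1+(i-1)L$, and stops at the next confirmation. The pattern of attempts in block $i$ is the symbol of Lemma 5 for
$$q_i=\Pi(z_{k_i}-A^{k_i-j}z_j),\qquad q_0=0,\qquad \delta=\bar a^T .$$

At time $k$, let $l$ be the slot of the last delivery. If $k-l\le T+L$, the decoder outputs $A^{k-l}z_l$.

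Otherwise the decoder can identify the last confirmed slot $j\le l$, because an attempt is confirmed exactly when $T$ silent slots follow it. It has then seen some number $i\ge1$ of complete blocks since $j$, and outputs
$$\hat x_k=A^{k-l}(I-\Pi)z_l+A^{k-j}\Pi z_j+A^{k-k_i}\bar q_i .$$
If $\lambda a^2<1$ and $r\in(r_{\rm lin},1)$, then $\Pi=0$, and this decoder is exactly (1).

*Step 2: upper bounds.* The case $k-l\le T+L$ contributes at most $\sum_{t\le T+L}\operatorname{tr}P_t=O(\bar a^{2T})$ to $D_k$.

In the other case, consider first the component $I-\Pi$. Choose $\beta\in(1,\bar a]$ with $\beta^2\lambda^r<1$ and $\|A^t(I-\Pi)\|\lesssim\beta^t$. Any $t-1$ consecutive slots without a delivery contain at least $r(t-1-T-2L)$ attempts. Conditioning on the source, we bound the contribution of this component by
$$c\sum_{t>T+L}\beta^{2t}\lambda^{r(t-1-T-2L)}=O(\bar a^{2T}).$$

The error in the component $\Pi$ is $A^{k-k_i}(q_i-\bar q_i)+\Pi e_{k_i,k-k_i}$, where $k-k_i<2L$. For fixed $j$, it is a function of the source alone. Since $\mathsf E|\zeta_i|^4=O(\delta^4)$, Lemma 5 bounds its second moment by $ci\bar a^{2T}$.

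Given the source, the probability that $j$ is the last confirmation is at most $(1-p)^{rLi}$. Each $i$ corresponds to at most $L$ values of $j$. If $\rho<1$, summing gives $D_k=O(\bar a^{2T})$, uniformly in $k$.

Confirmations are more than $T$ slots apart, and their expected number is $p\sum_k\mathsf Eu_k$. For $\rho<1$, we thus have
$$J\le\alpha/(pT)+O(\bar a^{2T}).$$
Take $T=\lfloor(1-\eta)\ln\alpha/(2\ln\bar a)\rfloor$. Letting $\alpha\to\infty$, and then $\eta\downarrow0$ and $\bar a\downarrow a$, proves the upper bound in (iii).

If $\rho=1$, fix $T=2L$. No confirmation ever occurs, and the packet rate is $r$. Lemma 5 bounds the time average of the error in the component $\Pi$. Hence $J\le r\alpha+O(1)$, which proves the upper bound in (iv).

When $\lambda a^2<1$, the choice $r\in(r_{\rm lin},1)$ gives the upper bounds for $J^{\rm lin}$ in both parts.

*Step 3: converse with feedback.* Let $\rho<1$. Fix an integer $b$ and $\eta>0$, and put $T=\lceil(1+\eta)\ln\alpha/(2\ln a)\rceil$. Consider slots $k-T,\dots,k-1$. The probability that they contain more than $b$ attempts and no confirmation is at most $(1-p)^b$.

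Let $\omega_k$ be the probability that they contain at most $b$ attempts and no confirmation. Given the encoder's observations, the $\gamma$'s of attempts with lost acknowledgements keep their prior joint law. With probability at least $\lambda^b\omega_k$, the window therefore contains at most $b$ attempts and no delivery.

On that event, $\hat x_k$ belongs to an $\mathcal F_{k-T-1}$-measurable list of at most $(T+1)^b$ points. Lemmas 1 and 3 give
$$\omega_k\le c\lambda^{-b}\big((T+1)^{2b}a^{-2T}D_k\big)^{1/3}.$$
We may assume that the average error is at most $\alpha$, since otherwise the desired bound is immediate. By Jensen's inequality, the average of $\omega_k$ then tends to zero as $\alpha\to\infty$.

The window contains a confirmation with probability at most $p\sum_{l=k-T}^{k-1}\mathsf Eu_l$. Averaging over $k$ shows that the packet rate is at least $(1-(1-p)^b-o(1))/(pT)$. Letting $b\to\infty$ and $\eta\downarrow0$ completes (iii).

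*Step 4: converse without feedback.* Let $\rho=1$, so that the attempts are independent of $\gamma$. Fix $0\le r<r_-$ and $D<\infty$. We show that for all large $N$, no profile has packet rate at most $r$ and average error at most $D$. Since $r$ and $D$ are arbitrary, this gives $J\ge r_-\alpha$.

Suppose that such profiles exist for arbitrarily large $N$. Increase $r$ and $D$ slightly, so that the bounds survive the removal of any fixed number of final slots. Choose $r_1\in(r,r_-)$ and put $\omega=1-r/r_1$.

The function $H$ is lower semicontinuous. By compactness, some $\eta>0$ satisfies
$$H(x+2\eta)\ge h(x)+\eta\qquad\text{for }0\le x\le\min(r_1,1).$$
Put $s_0=\lceil1/\eta\rceil+2$. Choose an integer $K>s_0$ so large that, for the same $x$,
$$(K-s_0)H(x+2\eta)\ge Kh(x)+1. \tag{10}$$

*Step 4.1: a window with evenly spread attempts.* Fix an integer $I\ge4K/(\omega\eta^2)$ and a large integer $T_0$. We may assume that $K^IT_0$ divides $N$. Choose a slot uniformly from $\{0,\dots,N-1\}$. Let $X_i$ be the fraction of attempts in the aligned interval of length $K^iT_0$ that contains it.

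Since $X_{i+1}$ is a conditional average of $X_i$,
$$\sum_{i<I}\mathsf E(X_i-X_{i+1})^2=\mathsf EX_0^2-\mathsf EX_I^2\le1 .$$
Choose $i$ whose term is at most $1/I$, and put $T=K^iT_0$.

An aligned window of length $KT$ consists of $K$ blocks of length $T$. Call it *regular* if its fraction $x$ of attempts is at most $r_1$, and the fraction in each block is at most $x+\eta$. By the inequalities of Markov and Chebyshev, a uniformly chosen window is regular with probability at least $\omega-K/(I\eta^2)\ge3\omega/4$.

At most a fraction $\omega/4$ of the windows $\{k-KT,\dots,k-1\}$ have $D_k>4KTD/\omega$. Some fixed window therefore satisfies
$$\mathsf P(\text{regular})\ge\omega/4,\qquad D_k\le4KTD/\omega. \tag{11}$$
In the rest of Step 4, constants do not depend on $T$, $N$ or the profile.

*Step 4.2: many decoders for one word.* Let $u\in\{0,1\}^{KT}$ be the pattern of attempts in this window. For $1\le s\le K$, put
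$$j_s=k-sT-1,\qquad t_s=(s-1)T+1,\qquad \zeta_s=e_{j_s,T},\qquad n_s=e_{k-t_s,t_s}.$$
Then
$$z_k=A^{sT+1}z_{j_s}+A^{t_s}\zeta_s+n_s. \tag{12}$$
Let $U_s$ be the number of attempts in slots $j_s+1,\dots,k-1$.

For a word $w$, let $f_s(w)$ be the decoder's output at time $k$ when it receives its true observations through slot $j_s$, followed by the last $sT$ entries of $w$ with every attempt lost. The vector $f_s(w)$ is $\mathcal F_{j_s}$-measurable. Averaging over the later $\gamma$'s gives
$$D_k\ge\mathsf E\big[\lambda^{U_s}|z_k-f_s(u)|^2\big]. \tag{13}$$

Let $\Pi_x$ be the spectral projection onto the eigenvalues counted in $H(x+2\eta)$. Only finitely many such projections occur. Taking inverses on their ranges, we have
$$\|A^{-t}\Pi_x\|\le ct^n\lambda^{(x+2\eta)t/2}\qquad(t\ge1).$$
In particular, $A^{-t_s}\Pi_xn_s$ is bounded in $L^2$ for each projection. By (11), (13) and Markov's inequality, outside an event of probability $O(1/T)$ the bounds
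$$|z_k-f_s(u)|\le T\lambda^{-U_s/2},\qquad |A^{-t_s}\Pi_xn_s|\le T$$
hold for all $s$ and all these projections.

Suppose in addition that the window is regular, with fraction $x$. For $s>s_0$, we then have $U_s\le(x+\eta)sT\le(x+2\eta)t_s$. Applying $A^{-t_s}\Pi_x$ to (12) yields
$$|\Pi_x\zeta_s-\phi_s(u)|\le cT^{n+1}\qquad(s_0<s\le K). \tag{14}$$
Here, for a word $w$ with fraction $x$,
$$\phi_s(w)=A^{-t_s}\Pi_x\big(f_s(w)-A^{sT+1}z_{j_s}\big)$$
is $\mathcal F_{j_s}$-measurable.

*Step 4.3: counting.* Fix a word $w$ with fraction $x\le r_1$. The vector $\zeta_s$ is independent of $\mathcal F_{j_s}$. Since $P_T\succeq A^{T-n}P_n(A^{T-n})^\top$, the density of $\Pi_x\zeta_s$ on $\operatorname{ran}\Pi_x$ is at most $ce^{-TH(x+2\eta)}$.

By successive conditioning, the inequalities (14), with $w$ in place of $u$, all hold with probability at most
$$cT^ce^{-(K-s_0)TH(x+2\eta)}.$$
There are at most $e^{KTh(x)}$ words with fraction $x$, and at most $KT+1$ values of $x$. A union bound, (10) and (11) give
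$$\omega/4\le O(1/T)+cT^ce^{-T}.$$
This is impossible for large $T_0$, which proves the lower bound on $J$ in (iv).

*Step 5: lower bounds for the linear decoder.* Under (1), if nothing is delivered in slots $j+1,\dots,k-1$, then $\tilde e_k$ equals $e_{j,k-j}$ plus an $\mathcal F_j$-measurable vector.

Let $\rho=1$, and let $U$ count the attempts in slots $k-T,\dots,k-1$. Average over $\gamma$ as in (13), and apply Lemma 3 with $M=1$. This gives
$$D_k\ge c(\lambda^ra^2)^T\,\mathsf P(U\le rT)^3 .$$
If $r<r_{\rm lin}$ and the average error is bounded, the average of $\mathsf P(U\le rT)$ over $k$ tends to zero as $T\to\infty$. The long-run packet rate is then at least $r$. Hence $J^{\rm lin}\ge r_{\rm lin}\alpha$.

Finally, let $\rho$ be arbitrary. The events $\{\gamma_{k-t-1}=1,\ \gamma_{k-t}=\dots=\gamma_{k-1}=0\}$, for $0\le t<k$, are disjoint and independent of the source. By the decomposition of $\tilde e_k$ above,
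$$D_k\ge\sum_{t<k}(1-\lambda)\lambda^t\operatorname{tr}P_{t+1}.$$
If $\lambda a^2\ge1$, this tends to infinity with $k$ by Lemma 1. Thus $J^{\rm lin}=\infty$. ∎
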